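# Estimating a monotone regression function whose inverse is smooth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The monotone estimate of Dette, Neumeyer and Pilz applies a kernel to the inverse of the regression function $m$, but its theory assumes that $m$ itself is smooth. We ask what can be achieved if only the inverse is smooth. Let $m$ be increasing and bounded, and let its inverse belong to a sufficiently large Hölder ball of order $\beta>1$. Such functions may have vertical tangents and infinitely many jumps. For an equidistant design, Gaussian errors and every $1\le p<\infty$, we show that the minimax value of $E\int|\hat m-m|^p$ has the exact order $n^{-e}$, where

$$e=\min\Big\{\frac{p\beta}{2\beta+1},\ \frac{\beta+p-1}{\beta+2},\ 1\Big\}.$$

In particular, the optimal mean integrated squared error is of order $n^{-(\beta+1)/(\beta+2)}$. One monotone estimate, which depends on $\beta$ but not on $p$, attains all these rates, also for sub-Gaussian errors. It smooths the inverse of the isotonic least squares estimate with a local bandwidth. If $\beta\le2$, and $p=1$ or $p\ge2$, a positive kernel with a constant bandwidth is sufficient.

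AMS Subject Classification: 62G08, 62G20, 62C20

Keywords and Phrases: isotonic regression, inverse regression, minimax rate, local bandwidth, Wasserstein distance

## 1 Introduction

Monotone regression functions are usually estimated under one of two sets of assumptions. If only monotonicity is known, the isotonic least squares estimate of Brunk (1955) converges at the rate $n^{-1/3}$ [see Zhang (2002) or Durot (2007)]. Faster rates are obtained by assuming that the regression function $m$ is smooth and combining isotonisation with smoothing in the covariate [see Mukerjee (1988), Mammen (1991) or Durot and Lopuhaä (2014)].

Dette, Neumeyer and Pilz (2003) introduced a smoothing step of a different kind. If $U$ is uniformly distributed on $[0,1]$, then $g=m^{-1}$ is the distribution function of $m(U)$. They estimate $g$ by integrating a kernel density estimate computed from fitted values, and then invert the result. The method and its unsmoothed version, the monotone rearrangement, were studied further by Birke and Dette (2005), Chernozhukov, Fernández-Val and Galichon (2009, 2010) and Anevski and Fougères (2019). Recently, Dette, Kroll and Volgushev (2026) treated flat targets.

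A kernel density estimate exploits the smoothness of the density, which here is $q=(m^{-1})'$. The rates faster than $n^{-1/3}$ known for this method are derived from smoothness of $m$ instead. The two assumptions are equivalent if $m'$ is bounded away from zero and infinity, but they are very different otherwise. A smooth density may vanish, and then $m$ has a vertical tangent or a jump. In this paper we therefore ask how well a monotone function can be estimated when only its inverse is smooth. We determine the minimax rate for every Hölder order $\beta>1$ and every $L^p$-loss with $1\le p<\infty$, with no logarithmic gap.

The form of the answer can be guessed as follows. At a level where the density equals $q$, a kernel estimate of $g$ with bandwidth $b$ has bias $b^\beta$ and variance $q/(nb)$. The best error is thus $(q/n)^{\beta/(2\beta+1)}$. Inversion divides this error by $q$, and the level carries the weight $q$ in the loss. Its contribution to $\int|\hat m-m|^p$ is therefore

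$$q^{1-p}\,(q/n)^{p\beta/(2\beta+1)}.\tag{1.1}$$

The exponent of $q$ changes sign at $p_\beta=(2\beta+1)/(\beta+1)<2$. For smaller $p$ the least favourable functions have slopes of order one. For larger $p$ they are as steep as this calculation permits, that is $q\approx n^{-(\beta-1)/(\beta+2)}$. For $p>3$ a single jump dominates. The main difficulty in a proof is that a nonnegative function of high smoothness can change by large factors within one smoothing window.

We are not aware of earlier minimax results for this class. Okuno and Imaizumi (2021) study the risk of the inverse for bi-Lipschitz maps of the plane, which excludes the functions of interest here. The closest results concern density estimation. The $L^p$-distance between monotone functions is the Wasserstein distance between the laws of their values [see Rigollet and Weed (2019) for its use in regression]. Niles-Weed and Berthet (2022) estimate a smooth density in this distance from a direct sample. They show that the problem is harder if the density is not bounded away from zero, and the approximation order $h^{1+(\beta-1)/p}$ behind our second regime also occurs in their work. Bandwidths which adapt to small values of a density were used by Patschkowski and Rohde (2016), and the difficulties caused by nonnegative functions of high smoothness are discussed by Ray and Schmidt-Hieber (2017). That inversion is compatible with nonlinear approximation in $L^1$ is familiar from DeVore and Lucier (1990).

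Section 2 introduces the function class and the estimate. Section 3 contains the upper and lower bounds, first for $m^{-1}$ and then for $m$, and a discussion of constant bandwidths. All proofs are given in the appendix.

## 2 Smoothing the inverse of the isotonic estimate

Consider the model

$$Y_i=m(i/n)+\varepsilon_i,\qquad i=1,\dots,n,\tag{2.1}$$

with independent errors satisfying $E\exp(\lambda\varepsilon_i)\le\exp(\lambda^2\sigma^2/2)$ for all $\lambda\in\mathbb R$. The errors need not be identically distributed, so binary responses are included.

Let $\beta>1$, $L\ge1$ and $k=\lceil\beta\rceil-2$. We denote by $\mathcal M(\beta,L)$ the set of all functions

$$m(x)=\inf\{t\mid g(t)\ge x\},\qquad 0<x\le1,$$

where $g$ is a continuous distribution function with the following properties. The interval $J=(a_0,a_1)=\{t\mid0<g(t)<1\}$ is contained in $[0,1]$. On $J$ the density $q=g'$ exists, is $k$ times differentiable and satisfies

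$$q(t)\le L,\qquad|q^{(k)}(s)-q^{(k)}(t)|\le L|s-t|^{\beta-1-k}\qquad(s,t\in J).\tag{2.2}$$

The interval $J$ is unknown, and no positive lower bound on $q$ is assumed. Note that $g$ is $L$-Lipschitz on $\mathbb R$, that $|J|\ge1/L$, and that $m(x)\in J$ and $g(m(x))=x$ for $0<x<1$.

**Example 2.1.** Every $m\in C^2[0,1]$ with values in $[0,1]$ and positive derivative belongs to $\mathcal M(2,L)$ for some $L$. The functions

$$m(x)=\sqrt x\qquad\text{and}\qquad m(x)=\tfrac12+\tfrac12\sqrt[3]{2x-1}$$

have polynomial inverses. For every $\beta$ they belong to $\mathcal M(\beta,L)$ with a suitable $L$, although their derivatives are unbounded. If $q$ vanishes on a subinterval of $J$, as for two well separated subpopulations, then $m$ jumps across this subinterval. There may be infinitely many such intervals. Flat pieces of $m$ are excluded.

A kernel pilot would blur the jumps of $m$. We therefore start from the isotonic least squares estimate, truncated to $[0,1]$ and extended as a constant to each interval $((i-1)/n,i/n]$. We call it $\hat m_0$ and define its inverse by

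$$\hat g_0(t)=\frac1n\#\{i\mid\hat m_0(i/n)\le t\}.$$

Then $\hat m_0(x)\le t$ is equivalent to $x\le\hat g_0(t)$, just as $m(x)\le t$ is equivalent to $x\le g(t)$. With this pilot, the estimate of the inverse proposed by Dette, Neumeyer and Pilz (2003) becomes

$$\hat g_{K,b}(t)=\frac1{nb}\sum_{i=1}^n\int_{-\infty}^tK\Big(\frac{\hat m_0(i/n)-u}{b}\Big)du=\int K(v)\,\hat g_0(t+bv)\,dv.\tag{2.3}$$

In what follows $m\in\mathcal M(\beta,L)$. The constants $c,C>0$ depend only on $\beta$, $L$, $\sigma$, the kernel and the exponent of the loss. The first lemma gives the properties of the pilot that we need.

**Lemma 2.2.** *For every $t\in\mathbb R$ there is a random variable $\zeta(t)\ge1$ with $P(\zeta(t)>1+z)\le2e^{-z/(2\sigma^2)}$ such that, for all $0<u\le1$,*

$$g(t-u)-\frac{\zeta(t)}{nu^2}\le\hat g_0(t)\le g(t+u)+\frac{\zeta(t)}{nu^2}.\tag{2.4}$$

*Moreover, $E\int_0^1|\hat m_0-m|^3\le C/n$.*

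The second lemma shows that the stochastic error of (2.3) is governed by the mass of $g$ near $t$, however irregular $m$ may be.

**Lemma 2.3.** *Let $K$ be Lipschitz continuous on $\mathbb R$ and vanish outside $[-1,1]$, with $\int K=1$ and $\int v^jK(v)dv=0$ for $1\le j\le k+1$. Let $t\in J$ and $0<b\le1$ satisfy $t+b\,\mathrm{supp}(K)\subset\bar J$, and put*

$$V_b=g(t+2b)-g(t-2b)+\frac1{nb^2}.$$

*Then*

$$|\hat g_{K,b}(t)-g(t)|\le C\Big\{b^\beta+\big(1+\chi_b(t)\big)\frac{\sqrt{V_b/n}}{b}\Big\},\tag{2.5}$$

*where $\chi_b(t)\ge0$ does not depend on $K$ and $P(\chi_b(t)>z)\le4e^{-2z/\sigma^2}$.*

We now define the estimate. Put

$$b_n=n^{-1/(2\beta+1)},\qquad h_n=n^{-1/(\beta+2)},\qquad\mathcal B=\{2^{-j}b_n\mid j\ge0\}\cap[1/n,1].$$

Fix a kernel $K_+$ as in Lemma 2.3 with support in $[0,1]$, for instance $v(1-v)$ times a suitable polynomial, and let $K_-(v)=K_+(-v)$.

For a level $t$ we use $K=K_+$ if $\hat g_0(t)\le1/2$ and $K=K_-$ otherwise, so that the window points into the range of $m$. The bound (2.5) is estimated by

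$$\hat\rho_b(t)=b^\beta+\frac{\sqrt{\hat V_b/n}}b,\qquad\hat V_b=\hat g_0(t+3b)-\hat g_0(t-3b)+\frac1{nb^2}.$$

With $\alpha=1/(10\beta)$, let $\hat b(t)$ be the largest minimiser of $b^{-\alpha}\hat\rho_b(t)$ over $\mathcal B$, and define

$$\tilde g(t)=\hat g_{K,\hat b(t)}(t).\tag{2.6}$$

The factor $b^{-\alpha}$ avoids a logarithmic price for comparing many bandwidths.

Next, let $\hat g(t)$ be the point nearest to $\tilde g(t)$ in the interval

$$\big[\max\{\hat g_0(t-h_n),\,2\hat g_0(t)-1\},\ \min\{\hat g_0(t+h_n),\,2\hat g_0(t)\}\big],\tag{2.7}$$

which always contains $\hat g_0(t)$. The terms involving $h_n$ preserve the jumps found by the pilot. The other two take care of the unknown endpoints of $J$. Since $\hat g$ need not be monotone, we invert it as in Chernozhukov, Fernández-Val and Galichon (2010):

$$\hat m(x)=\int_0^1I\{\hat g(t)<x\}\,dt.\tag{2.8}$$

The estimate $\hat m$ is nondecreasing and satisfies $|\hat m-\hat m_0|\le h_n$. It depends on $\beta$, but not on $L$, $\sigma$ or the loss.

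## 3 Main results – minimax rates

### 3.1 Upper and lower bounds

We begin with the inverse. Let $\eta=\alpha/(\beta-\alpha)=1/(10\beta^2-1)$ and

$$\rho_b(t)=b^\beta+\frac1b\sqrt{\frac{g(t+4b)-g(t-4b)}n}+\frac1{nb^2},\qquad r_n(t)=\min_{b\in\mathcal B}\ \rho_b(t)\Big(\frac{\rho_b(t)}{b^\beta}\Big)^\eta.\tag{3.1}$$

**Theorem 3.1.** *For all $m\in\mathcal M(\beta,L)$, $t\in J$ and $1\le p<\infty$,*

$$E|\tilde g(t)-g(t)|^p\le C\,r_n(t)^p.$$

The choice $b=b_n$ shows that $r_n(t)\le Cn^{-\beta/(2\beta+1)}$ at every level. If $\beta\le2$, a bandwidth of order $\max\{(q(t)/n)^{1/(2\beta+1)},h_n\}$ gives

$$r_n(t)\le C\big\{(q(t)/n)^{\beta/(2\beta+1)}+n^{-\beta/(\beta+2)}\big\}.$$

Thus the bound for the inverse improves where $m$ is steep. For the regression function itself this gain competes with the loss caused by inversion. Recall that $p_\beta=(2\beta+1)/(\beta+1)$ and define

$$e(\beta,p)=\begin{cases}\dfrac{p\beta}{2\beta+1}&\text{if }1\le p\le p_\beta,\\[2mm]\dfrac{\beta+p-1}{\beta+2}&\text{if }p_\beta\le p\le3,\\[2mm]1&\text{if }p\ge3.\end{cases}\tag{3.2}$$

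This is the minimum of the three expressions.

**Theorem 3.2.** *In the model (2.1), for every $\beta>1$ and $1\le p<\infty$, the estimate (2.8) satisfies*

$$\sup_{m\in\mathcal M(\beta,L)}E\int_0^1|\hat m(x)-m(x)|^p\,dx\le C\,n^{-e(\beta,p)}.$$

**Theorem 3.3.** *Assume that the errors are $\mathcal N(0,\sigma^2)$ with $\sigma>0$. For every $\beta>1$ there is a constant $L_0(\beta)$ such that the following holds for $L\ge L_0(\beta)$ and sufficiently large $n$.*

*(1) For every $1\le p<\infty$ and every estimate $T$, monotone or not,*

$$\sup_{m\in\mathcal M(\beta,L)}E\int_0^1|T(x)-m(x)|^p\,dx\ge c\,n^{-e(\beta,p)}.$$

*(2) If $T$ is linear in the responses and $p=2$, the left hand side is at least $c\,n^{-1/2}$.*

Hence $\hat m$ is rate optimal for all $p$ simultaneously, including the transition points $p_\beta$ and $3$. For $p\le p_\beta$ the rate is the classical one for functions with $\beta$ derivatives, although $m$ need not be continuous. For $p=2$ the exponent is $(\beta+1)/(\beta+2)$, which is the classical exponent for $(\beta+1)/2$ derivatives. In this sense each derivative of the inverse beyond the first counts in full in $L^1$, but only half in $L^2$. For $p\ge3$ the pilot is already optimal by Lemma 2.2, and smoothness of the inverse does not improve the rate.

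For $\beta=2$ the optimal mean integrated squared error is of order $n^{-3/4}$. This may be compared with $n^{-4/5}$ for twice differentiable $m$, with $n^{-2/3}$ for the isotonic estimate, and with the lower bound $n^{-1/2}$ for linear smoothers. Part (2) is an instance of the known weakness of linear methods for spatially inhomogeneous functions [see Donoho and Johnstone (1998)].

### 3.2 Bandwidth selection

The rule in (2.6) minimises an error bound instead of balancing bias and variance. To see why, consider the cube root in Example 2.1 at $t=1/2$. There the stochastic term in (2.5) is of order $\sqrt{b/n}$ for $b\ge n^{-1/5}$. In this range a smaller bandwidth reduces both terms of the bound.

For $\beta\le2$ and the most common loss functions, a local rule is not needed. Let $K_d$ be a symmetric, Lipschitz continuous probability density which vanishes outside $[-1,1]$, for example the Epanechnikov kernel. Then $\hat g_{K_d,h_d}$ is a continuous distribution function, and we put

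$$\hat m_I(x)=\inf\{t\mid\hat g_{K_d,h_d}(t)\ge x\}.$$

This is the construction of Dette, Neumeyer and Pilz (2003), changed only in the choice of the pilot.

**Theorem 3.4.** *Let $1<\beta\le2$. The bound of Theorem 3.2 holds for $\hat m_I$ in each of the following cases:*

*(1) $p=1$ and $h_d=n^{-1/(2\beta+1)}$;*

*(2) $2\le p<\infty$ and $h_d=n^{-1/(\beta+2)}$.*

For a Lipschitz density $q$, the bandwidth $n^{-1/5}$ is therefore rate optimal for the absolute error and the bandwidth $n^{-1/4}$ for the squared error. No boundary correction is required. We have not considered adaptation to an unknown $\beta$, random designs or exact constants.

## 4 Appendix: proofs

We write $h=h_n$ and $\theta=p_\beta-1=\beta/(\beta+1)$, so that

$$nh^{\beta+2}=1,\qquad h^{\beta+\theta}=n^{-\theta}.\tag{A.1}$$

The Lebesgue measure of a set $W$ is denoted by $|W|$. A random variable is said to have *bounded moments* if each of its moments is bounded uniformly in $n$, $m$, $t$ and $b$. We may assume that $n$ is large, because all estimates are bounded and $r_n(t)\ge1/n$.

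Let $\bar m$, $\bar\varepsilon$ and $\bar Y$ be the step functions with values $m(i/n)$, $\varepsilon_i$ and $Y_i$ on $((i-1)/n,i/n]$. The inverse of $\bar m$ is $\bar g=\lfloor ng\rfloor/n$. We use the following form of the greatest convex minorant characterisation [see Robertson, Wright and Dykstra (1988), Chapter 1, and Groeneboom (1985)]: for $0\le t<1$,

$$\hat g_0(t)\ \text{ maximises }\ x\mapsto\int_0^x(t-\bar Y)\ \text{ over }[0,1].\tag{A.2}$$

For all other $t$ we have $\hat g_0(t)=\bar g(t)$.

**Proof of Lemma 2.2.** Put $j_0=n\bar g(t)$, $j_1=n\hat g_0(t)$ and $d_i=m(i/n)-t$. Define

$$\zeta(t)=1+\sum_{\min(j_0,j_1)<i\le\max(j_0,j_1)}d_i^2.$$

Suppose that $j_1>j_0$. By (A.2), $\sum_{i=j}^{j_1}(d_i+\varepsilon_i)\le0$ for all $j_0<j\le j_1$. The $d_i$ are positive and nondecreasing for $i>j_0$, so summation by parts gives $\sum_{j_0<i\le j_1}d_i(d_i+\varepsilon_i)\le0$. The process

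$$M_j=\exp\Big(-\frac1{\sigma^2}\sum_{j_0<i\le j}d_i\varepsilon_i-\frac1{2\sigma^2}\sum_{j_0<i\le j}d_i^2\Big),\qquad j\ge j_0,$$

is a nonnegative supermartingale starting at one, and we have just shown that $M_{j_1}\ge\exp\{(\zeta(t)-1)/(2\sigma^2)\}$. The maximal inequality yields $P(j_1>j_0,\ \zeta(t)>1+z)\le e^{-z/(2\sigma^2)}$. The case $j_1<j_0$ follows in the same way, with the indices running to the left.

Every $i>n\bar g(t+u)$ satisfies $d_i>u$, and every $i\le n\bar g(t-u)$ satisfies $d_i\le-u$. Consequently

$$\bar g(t-u)-\frac{\zeta(t)-1}{nu^2}\le\hat g_0(t)\le\bar g(t+u)+\frac{\zeta(t)-1}{nu^2},$$

which implies (2.4). Finally, Fubini's theorem gives

$$\sum_{i=1}^n|\hat m_0(i/n)-m(i/n)|^3=3\int_0^1(\zeta(t)-1)\,dt.$$

The last assertion follows, since $\int|\bar m-m|^3\le\int|\bar m-m|=\int|\bar g-g|\le1/n$. □

**Proof of Lemma 2.3.** By Taylor's formula and $|\bar g-g|\le1/n$,

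$$\Big|\int K(v)\bar g(t+bv)dv-g(t)\Big|\le C(b^\beta+1/n),$$

and $1/n\le\sqrt{V_b/n}/b$. For the stochastic part put $x_0=\bar g(t)$, $Z(x)=\int_{x_0}^x\bar\varepsilon$ and

$$\bar G(s)=\max_x\int_0^x(s-\bar m),\qquad\hat G(s)=\max_x\Big\{\int_0^x(s-\bar m)-Z(x)\Big\}.$$

Both functions are convex, and a maximiser is a subgradient. By (A.2), $(\hat G-\bar G)'=\hat g_0-\bar g$ almost everywhere on $[0,1]$. Integration by parts gives

$$\Big|\int K(v)(\hat g_0-\bar g)(t+bv)\,dv\Big|\le\frac Cb\sup_{|s-t|\le b}|\hat G(s)-\bar G(s)|.\tag{A.3}$$

Let $|s-t|\le b$. We have $\bar m\ge s+b$ to the right of $\bar g(t+2b)$ and $\bar m\le s-b$ to the left of $\bar g(t-2b)$. These two points are at most $V_b$ apart and enclose $x_0$ and $\bar g(s)$. Hence

$$\int_0^x(s-\bar m)\le\bar G(s)-b\,(|x-x_0|-V_b)_+,$$

with equality at $x=\bar g(s)$. It follows that

$$|\hat G(s)-\bar G(s)|\le\max_x\big\{|Z(x)|-b(|x-x_0|-V_b)_+\big\}.\tag{A.4}$$

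Put $\mu=(nV_b)^{-1/2}\le b$ and $\chi_b(t)=n\mu\max_x\{|Z(x)|-\mu|x-x_0|\}$. The right hand side of (A.4) is at most

$$\mu V_b+\frac{\chi_b(t)}{n\mu}=(1+\chi_b(t))\sqrt{V_b/n},$$

which proves (2.5). The maximum defining $\chi_b(t)$ is attained on the grid $\{i/n\}$. Its tail bound follows from the maximal inequality for the four supermartingales $\exp\{2\mu\sigma^{-2}\sum(\pm\varepsilon_i-\mu)\}$, with sums running from $x_0$ to the right or to the left. □

**Proof of Theorem 3.1.** We first treat the event that the window points in the wrong direction. Suppose that $t+b_n>a_1$, and let $u=1/(8L)$. Then $g(t-u)\ge3/4$ for large $n$. By (2.4), the event $\hat g_0(t)\le1/2$ has probability at most $Ce^{-cn}$. The same holds for the event $\hat g_0(t)>1/2$ if $t-b_n<a_0$. Since $\tilde g$ is bounded and $r_n(t)\ge1/n$, these events can be neglected. Outside them, Lemma 2.3 applies to the chosen kernel and all $b\in\mathcal B$.

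The variables $\tau_b=1+\chi_b(t)+\zeta(t+3b)+\zeta(t-3b)$ have bounded moments. From (2.4) with $u=b$ we obtain

$$V_b\le\tau_b\hat V_b,\qquad\hat V_b\le g(t+4b)-g(t-4b)+\frac{\tau_b}{nb^2}.$$

Therefore

$$|\hat g_{K,b}(t)-g(t)|\le C\tau_b^2\hat\rho_b,\qquad\hat\rho_b\le\tau_b\rho_b.\tag{A.5}$$

Let $b^\circ$ minimise $b^{-\alpha}\rho_b$ over $\mathcal B$. Write the minimum as $B^{\beta-\alpha}$, so that $r_n(t)=B^\beta$, and put $\tau=\tau_{b^\circ}$. The definition of $\hat b$ gives

$$\hat b^{\,\beta}\le\hat\rho_{\hat b}\le\tau\,(\hat b/B)^\alpha B^\beta,$$

and in particular $(\hat b/B)^{\beta-\alpha}\le\tau$. By Minkowski's inequality,

$$S=\sum_{b\in\mathcal B}\tau_b^2\min(b/B,B/b)^\alpha$$

has bounded moments. Using (A.5) and $2\alpha\le\beta-\alpha$ we conclude that

$$|\tilde g(t)-g(t)|\le CS\tau\max\{1,(\hat b/B)^{2\alpha}\}B^\beta\le CS\tau^2r_n(t).\qquad□$$

The proof of Theorem 3.2 rests on the following deterministic result. It says that the bound $r_n$ survives inversion on average over the levels.

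**Lemma A.1.** *There is a measurable function $D:J\to(0,\infty)$ with*

$$\int_Jr_n(t)D(t)^\theta\,dt\le Cn^{-\theta}$$

*such that, for all $t,y\in J$ and $z\ge1$,*

$$|g(y)-g(t)|\le z\,r_n(t)\quad\Longrightarrow\quad\min(|y-t|,h)\le zD(t).\tag{A.6}$$

**Proof of Lemma A.1.** *Step 1: a partition.* For an interval $I$ of length $\ell$, let $I^*$ be the set of points of $J$ within distance $4\ell$ of $I$, and put $s(I)=\sup_{I^*}q$. Start with the intervals $[jb_n,(j+1)b_n)$ that meet $J$. Bisect an interval whenever

$$\ell>h\quad\text{and}\quad s(I)\le n\ell^{2\beta+1},$$

and discard intervals that do not meet $J$. The terminal intervals cover $J$, have total length at most $2$, and their lengths satisfy $\ell\in\mathcal B$ and $\ell>h/2$. Moreover,

$$s(I)\le Cn\ell^{2\beta+1}.\tag{A.7}$$

For an initial interval this follows from $q\le L$ and $nb_n^{2\beta+1}=1$. For any other it is inherited from the parent. It suffices to construct $D$ on each terminal interval such that $\int_{I\cap J}r_nD^\theta\le C\ell n^{-\theta}$.

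Let $A>1$ be a large constant, to be chosen in terms of $\beta$ and $L$. If $\ell\le Ah$, then (A.7) and (A.1) give $\rho_\ell(t)\le C\ell^\beta$, and so $r_n(t)\le Ch^\beta$ on $I\cap J$. In this case $D=h$ has the required properties. From now on let $\ell>Ah$. Since $I$ was not bisected, $s=s(I)$ satisfies

$$s>n\ell^{2\beta+1},\qquad\kappa:=\ell^{\beta-1}/s\le(h/\ell)^{\beta+2}\le A^{-3}.\tag{A.8}$$

*Step 2: on $I^*$ the density behaves like a polynomial at every scale.* For polynomials $P$ of degree at most $k$ and intervals $E\subset E'$ we have the standard inequalities

$$\sup_{E'}|P|\le C\Big(\frac{|E'|}{|E|}\Big)^k\sup_E|P|,\qquad\int_E|P|\ge c|E|\sup_E|P|.\tag{A.9}$$

Let $E\subset I^*$ be an interval, and let $P$ be the Taylor polynomial of degree $k$ of $q$ at a point of $E$. On $I^*$ we have $|q-P|\le L(9\ell)^{\beta-1}\le s/2$ if $A$ is large, so $\sup_{I^*}|P|\ge s/2$. On $E$ we have $|q-P|\le L|E|^{\beta-1}\le9L\kappa s(|E|/\ell)^k$. Hence (A.9) yields

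$$\sup_E|P|\ge cs\Big(\frac{|E|}\ell\Big)^k,\qquad\sup_E|q-P|\le C\kappa\sup_E|P|,\tag{A.10}$$

with constants that do not depend on $A$. If $E\subset E'\subset I^*$, then (A.10) applies to both intervals with the same $P$. For large $A$, both inequalities in (A.9) therefore hold for $q$ in place of $P$, with other constants.

For $t\in I\cap J$ put

$$\phi_t(u)=\sup\{q(y)\mid y\in J,\ |y-t|\le u\}.$$

For $u\le4\ell$ and large $n$, this supremum is taken over a subinterval of $I^*$ with length between $u$ and $2u$. We obtain, for $0<u\le\ell$,

$$\phi_t(4u)\le C\phi_t(u),\qquad cs(u/\ell)^k\le\phi_t(u)\le s,\tag{A.11}$$

$$|g(y)-g(t)|\ge c\,u\,\phi_t(u)\qquad\text{if }y\in J,\ |y-t|=u.\tag{A.12}$$

*Step 3: few levels are close to a zero.* Define

$$\gamma=\frac{2\beta+1}{2\beta+2}\big(1+(2\beta+1)\eta\big).$$

We have $\gamma<1$, because $10\beta^2-1>(2\beta+1)^2$ for $\beta>1$. Fix a power of two $M\ge2$ with $4kM^{\gamma-1}\le1/2$. Let $N_0=I\cap J$ and

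$$N_j=\{t\in N_0\mid\phi_t(\ell M^{-j})>2^{k+2}q(t)\},\qquad j\ge1.$$

These sets decrease with $j$. We claim that $N_j$ can be covered by $(4k)^j$ intervals of length $\ell M^{-j}$, where $0^0=1$.

This is clear for $j=0$. Let $E\subset N_0$ be an interval of length at most $u=\ell M^{-j}$, and let $E'$ consist of the points of $J$ within distance $u$ of $E$. Take the polynomial $P$ from (A.10) for $E'$. Suppose that $t\in E$ has distance at least $2u/M$ from every complex root of $P$. Factorising $P$, we see that

$$|P(y)|\le2^k|P(t)|\quad\text{for }|y-t|\le u/M,\qquad\sup_{E'}|P|\le(1+M)^k|P(t)|.$$

If $A$ is large in terms of $M$, then (A.10) gives $\sup_{E'}|q-P|\le|P(t)|/2$. Hence $q(t)\ge|P(t)|/2$ and $\phi_t(u/M)\le(2^k+\frac12)|P(t)|$, so that $t\notin N_{j+1}$. The remaining points of $E$ can be covered by $4k$ intervals of length $u/M$, which proves the claim.

Put $\delta(t)=\ell M^{-j}$ for $t\in N_{j-1}\setminus N_j$. This defines $\delta$ outside a null set, on which we take $D=h$. We have

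$$\phi_t(\delta(t))\le2^{k+2}q(t),\qquad\int_{I\cap J}\Big(\frac\ell{\delta(t)}\Big)^\gamma dt\le\ell\sum_{j\ge1}M^{j\gamma}\Big(\frac{4k}M\Big)^{j-1}\le C\ell.\tag{A.13}$$

*Step 4: choice of a bandwidth.* Fix $t$. Let $b$ be the smallest number of the form $2^{-i}\ell$, $i\ge0$, with

$$b\ge\delta(t)\quad\text{and}\quad nb^3\phi_t(b)\ge1.$$

The number $\ell$ has both properties, because $n\ell^3\phi_t(\ell)\ge c(\ell/h)^{2\beta+4}$ by (A.8) and (A.11). Also $b\ge(Ln)^{-1/3}$, so $b\in\mathcal B$. Put

$$\phi=\phi_t(b),\qquad\omega=\sqrt{\frac\phi{nb}},\qquad d=\frac\omega\phi,\qquad\Lambda=\Big(\frac\ell b\Big)^{\eta(\beta+1/2)}.$$

Each of the three terms of $\rho_b(t)$ is at most $C\omega$. For the first this follows from $\omega^2\ge c\ell^{2\beta}(b/\ell)^{k-1}\ge cb^{2\beta}$, for the second from (A.11), and for the third from $nb^3\phi\ge1$. By (A.7), $\omega/b^\beta\le C(\ell/b)^{\beta+1/2}$. Consequently

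$$r_n(t)\le C\Lambda\omega.\tag{A.14}$$

Next we show that $\phi_t(u)\ge c\phi$ whenever $d\le u\le\ell$. If $b=\delta(t)$, this follows from (A.13) and $\phi_t(u)\ge q(t)$. Otherwise the minimality of $b$ and (A.11) give $nb^3\phi\le C$. Then $d=b(nb^3\phi)^{-1/2}\ge cb$, and (A.11) applies again.

Now suppose that $|g(y)-g(t)|\le zr_n(t)$, and put $u=\min(|y-t|,h)$. If $u\ge d$, apply (A.12) to the point between $t$ and $y$ at distance $u$ from $t$. Together with (A.14) this gives $cu\phi\le Cz\Lambda\omega$. Thus (A.6) holds with $D(t)=C\Lambda d$.

Finally, $\phi\le Cn\ell^{2\beta+1}$ and $(2\beta+1)(1-\theta)=1+\theta$ imply

$$r_n(t)D(t)^\theta\le C\Lambda^{1+\theta}\phi^{(1-\theta)/2}(nb)^{-(1+\theta)/2}\le Cn^{-\theta}\Big(\frac\ell b\Big)^\gamma\le Cn^{-\theta}\Big(\frac\ell{\delta(t)}\Big)^\gamma.$$

The assertion follows from (A.13). □

We also need two elementary facts.

**Lemma A.2.** *(1) For a measurable set $W\subset\mathbb R$, a point $y\in\mathbb R$ and $1<p\le2$,*

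$$\min(|W|,h)^p\le4\int_W\min(|t-y|,h)^{p-1}dt.$$

*(2) Let $T$ be an estimate with $|T-\hat m_0|\le h$. If $E\int\min(|T-m|,h)^{p_0}\le Ch^{\beta+p_0-1}$ for some $p_0\ge1$, then for all $p\ge p_0$*

$$E\int|T-m|^p\le C(h^{\beta+p-1}+n^{-1}).$$

**Proof of Lemma A.2.** The integral in (1) is smallest when $W$ is an interval centred at $y$, and is then at least $2\int_0^{\min(|W|,h)/2}u^{p-1}du$.

For (2) put $\Delta=|\hat m_0-m|\le1$. We have $|T-m|\le2h$ if $\Delta\le h$, and $|T-m|\le2\Delta$ otherwise. Hence

$$|T-m|^p\le2^ph^{p-p_0}\min(|T-m|,h)^{p_0}+2^p\Delta^pI\{\Delta>h\}.$$

By Lemma 2.2 and (A.1),

$$E\int\Delta^pI\{\Delta>h\}\le\frac Cn\max(h^{p-3},1)=C\max(h^{\beta+p-1},n^{-1}).\tag{A.15}$$

This proves (2). □

**Proof of Theorem 3.2.** Fix $0<x<1$. Since $m(x)=\int_0^1I\{g(t)<x\}dt$, the error $|\hat m(x)-m(x)|$ is at most the measure of the set of levels $t$ at which $I\{\hat g(t)<x\}\ne I\{g(t)<x\}$. Let $\tilde W_x$ be the set of $t\in J$ with $I\{\tilde g(t)<x\}\ne I\{g(t)<x\}$.

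Suppose that $g(t)<x\le\hat g(t)$, so that $t<m(x)$. By (2.7), at least one of the following holds:

- $x\le\hat g_0(t-h)$, and then $\hat m_0(x)+h\le t<m(x)$;
- $x\le2\hat g_0(t)-1$, and then $\hat m_0(\frac{1+x}2)\le t<m(x)$;
- $x\le\tilde g(t)$ and $x\le2\hat g_0(t)$, and then either $t\in\tilde W_x$ or $\hat m_0(\frac x2)\le t\le a_0$.

The case $\hat g(t)<x\le g(t)$ is symmetric. With $\Delta=|\hat m_0-m|$ we obtain

$$|\hat m(x)-m(x)|\le|\tilde W_x|+\Delta(x)I\{\Delta(x)>h\}+R(x),\tag{A.16}$$

where

$$R(x)=\big(a_0-\hat m_0(\tfrac x2)\big)_++\big(\hat m_0(\tfrac x2)-m(x)\big)_++\big(m(x)-\hat m_0(\tfrac{1+x}2)\big)_++\big(\hat m_0(\tfrac{1+x}2)-a_1\big)_+.$$

If the first term of $R(x)$ exceeds $u$, then $\hat g_0(a_0-u)\ge x/2$, and (2.4) gives $\zeta(a_0-u)\ge nu^2x/2$. If the second exceeds $u$, then $\hat g_0(m(x)+u)<x/2$, and (2.4) gives $\zeta(m(x)+u)\ge nu^2x/2$. The other two terms are treated in the same way, with $1-x$ in place of $x$. Hence $ER(x)^2\le C/(n\min(x,1-x))$. Since $2\theta<p_\beta<2$, it follows that

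$$E\int_0^1R^{p_\beta}\le Cn^{-p_\beta/2}\le Cn^{-\theta}.$$

By (A.15) and (A.1), the second term in (A.16) satisfies the same bound.

For the first term put $\xi(t)=1+|\tilde g(t)-g(t)|/r_n(t)$, which has bounded moments by Theorem 3.1. If $t\in\tilde W_x$, then

$$|g(m(x))-g(t)|=|x-g(t)|\le\xi(t)r_n(t),$$

and Lemma A.1 gives $\min(|m(x)-t|,h)\le\xi(t)D(t)$. By Lemma A.2(1) with $y=m(x)$ and Fubini's theorem,

$$E\int_0^1\min(|\tilde W_x|,h)^{p_\beta}dx\le8\int_JE[\xi(t)^{1+\theta}]\,r_n(t)D(t)^\theta dt\le Cn^{-\theta}.$$

Altogether,

$$E\int\min(|\hat m-m|,h)^{p_\beta}\le Cn^{-\theta}=Ch^{\beta+p_\beta-1}.$$

Lemma A.2(2) proves the theorem for $p\ge p_\beta$. For $p<p_\beta$ it follows from Jensen's inequality, since $\theta/p_\beta=\beta/(2\beta+1)$. □

**Proof of Theorem 3.3.** We use the lemmas of Le Cam and Assouad in the following form [see Tsybakov (2009), Chapter 2]. Consider a family $m_\omega$, $\omega\in\{0,1\}^N$, and disjoint sets $B_1,\dots,B_N$, such that $m_\omega$ depends only on $\omega_j$ on $B_j$ and does not depend on $\omega$ outside these sets. Suppose that changing one coordinate changes $m_\omega$ by a function $f$ with

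$$\int|f|^p\ge\Gamma,\qquad\sum_{i=1}^nf(i/n)^2\le2.$$

Then the Kullback–Leibler divergence between neighbours is at most $1/\sigma^2$, and the maximal risk of any estimate is at least $cN\Gamma$.

Fix smooth densities $q_1$ and $q_2$ on $\mathbb R$ with supports in $[0,1/3]$ and $[2/3,1]$. Fix also a smooth function $\psi\not\equiv0$ with support in $[0,1]$ and $|\psi'|\le1/2$.

*The first two regimes.* Let $\ell\in\{b_n,h\}$, $s=n\ell^{2\beta+1}$ and $N=\lfloor1/(2\ell)\rfloor$. Then $\ell^{\beta-1}\le s\le1$. For $0\le t\le1$ define

$$g_\omega(t)=st+(1-s)\int_0^tq_2+\ell^\beta\sum_{j=1}^N\omega_j\,\psi(t/\ell-j+1).$$

These are distribution functions with densities at least $s/2$, and they satisfy (2.2) if $L\ge L_0(\beta)$. Changing $\omega_j$ changes the inverse $m_\omega$ only on $B_j=((j-1)s\ell,js\ell]$, by a function $f$ with

$$|f|\le\ell^\beta/s,\qquad\int|f|=\ell^{\beta+1}\int|\psi|.$$

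Since $ns\ell\ge1$, the interval $B_j$ contains at most $2ns\ell$ design points, and therefore $\sum f(i/n)^2\le2$. By Hölder's inequality, $\int|f|^p\ge c\,\ell^{(\beta+1)p}(s\ell)^{1-p}$. The maximal risk is thus at least $c\,\ell^{\beta p}s^{1-p}$. This equals $cn^{-p\beta/(2\beta+1)}$ for $\ell=b_n$, and $ch^{\beta+p-1}$ for $\ell=h$.

*The third regime.* For $0\le\pi\le1$ let $m_\pi$ be the quantile function of the density $\pi q_1+(1-\pi)q_2$. It belongs to $\mathcal M(\beta,L)$ if $L_0(\beta)$ is large enough. For $\pi<\pi'$, the function $f=m_\pi-m_{\pi'}$ takes values in $[0,1]$ and satisfies

$$f\ge\tfrac13\ \text{ on }(\pi,\pi'],\qquad\sum_{i=1}^nf(i/n)=\int_0^1\big(\lfloor ng_{\pi'}\rfloor-\lfloor ng_\pi\rfloor\big)dt\le n(\pi'-\pi)+1.\tag{A.17}$$

Taking $N=1$, $B_1=(0,1]$ and $\pi'-\pi=1/n$ gives the lower bound $c/n$. This proves (1).

*Linear estimates.* Let $T(x)=\sum_iw_i(x)Y_i$ have maximal risk $Q$ for $p=2$, and put $\delta=1/\lceil\sqrt n\,\rceil$. If $Q>\delta/144$, there is nothing to prove. Otherwise take $\pi=j\delta$ and $\pi'=(j+1)\delta$. The biases at $m_\pi$ and $m_{\pi'}$ have $L^2$-norm at most $\sqrt Q$, so

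$$\Big\|\sum_iw_i\,f(i/n)-f\Big\|_2\le2\sqrt Q\le\sqrt\delta/6.$$

By (A.17), the function $\sum_iw_if(i/n)$ then has $L^2$-norm at least $\sqrt\delta/6$ on $(\pi,\pi']$, and $\sum_if(i/n)^2\le2n\delta$. Cauchy's inequality gives $\int_\pi^{\pi'}\sum_iw_i^2\ge1/(72n)$. Summing over $j$ shows that the integrated variance is at least $\sigma^2/(72n\delta)$, which proves (2). □

**Proof of Theorem 3.4.** Write $\hat g_I=\hat g_{K_d,h_d}$. Since $K_d\ge0$, we have $\hat g_0(t-h_d)\le\hat g_I(t)\le\hat g_0(t+h_d)$, and therefore $|\hat m_I-\hat m_0|\le h_d$. For both bandwidths $1/(nh_d^2)\le h_d^\beta$.

Call $t$ interior if $[t-h_d,t+h_d]\subset\bar J$. For any $t$, (2.4) gives

$$E|\hat g_I(t)-g(t)|\le g(t+2h_d)-g(t-2h_d)+Ch_d^\beta,$$

and $\hat g_I=g$ outside $[-h_d,1+h_d]$. At a level which is not interior, the increment of $g$ is at most $4Lh_d$, and it vanishes unless $t$ is within $2h_d$ of $a_0$ or $a_1$. Since $\beta\le2$,

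$$\int_{t\text{ not interior}}E|\hat g_I(t)-g(t)|\,dt\le Ch_d^\beta.\tag{A.18}$$

For $h_d=b_n$, Lemma 2.3 gives $E|\hat g_I(t)-g(t)|\le Cb_n^\beta$ at interior levels. As $\int|\hat m_I-m|=\int|\hat g_I-g|$, this proves (1).

Now let $h_d=h$. By Lemma A.2(1),

$$\int_0^1\min(|\hat m_I-m|,h)^2\le4\int H(t)\,dt,\qquad H(t)=\Big|\int_{g(t)}^{\hat g_I(t)}\min(|m(x)-t|,h)\,dx\Big|.$$

We always have $H(t)\le h|\hat g_I(t)-g(t)|$. By (A.18), the levels which are not interior contribute at most $Ch^{\beta+1}$ in expectation.

At an interior level, (2.2) gives $V_h\le C(hq(t)+h^\beta)$, and Lemma 2.3 yields

$$E|\hat g_I(t)-g(t)|^2\le C\big(h^{2\beta}+q(t)h^{\beta+1}\big).$$

If $q(t)\le2Lh^{\beta-1}$, it follows at once that $EH(t)\le Ch^{\beta+1}$. Otherwise $q\ge q(t)/2$ on $(t-h,t+h)$, and so $\min(|m(x)-t|,h)\le2|x-g(t)|/q(t)$. In this case

$$EH(t)\le\frac{E|\hat g_I(t)-g(t)|^2}{q(t)}\le Ch^{\beta+1}.$$

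Assertion (2) now follows from Lemma A.2(2) with $p_0=2$. □
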